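\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\fan}{fan}
\DeclareMathOperator{\sgn}{sgn}

\title[The emulation capacity of a directed graph]{The Emulation Capacity of a Directed Graph in Competitive Threshold-Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The directed graph of a competitive threshold-linear network (TLN) records which inhibitory connections are weak and which are strong. Curto, Langdon and Morrison asked how this graph constrains the network, and showed that a graph on three nodes allows at most four dynamic regimes. We show that large graphs behave very differently. Let $G$ be any graph with $n\ge 40k+443$ nodes, at least one edge, and no target, that is, no node receiving edges from all the others. Then every generic TLN on $k$ neurons, competitive or not, is emulated by a competitive TLN with graph exactly $G$. Its fixed point supports and their stability are reproduced on $k$ chosen neurons, with a fixed on/off pattern on the other neurons. Its vector field is reproduced on any bounded region to any accuracy, at reduced speed, on an open set of states. Consequently, as $n\to\infty$, each such graph has $2^{\Theta(n^3)}$ dynamic regimes and admits exponentially many stable fixed points, as well as sustained oscillations. For graphs with a target, we determine the largest size of network that can always be emulated, up to absolute multiplicative and additive constants, in terms of an explicit graph parameter.

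\section{Introduction}

A threshold-linear network (TLN) on $n$ neurons is a system of the form
\begin{equation}\label{tln}
\dot x_i=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+b_i\Big]_+,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
with a real weight matrix $W$, real inputs $b$, and $[z]_+=\max\{z,0\}$. It is \emph{competitive} if $W_{ii}=0$, $W_{ij}<0$ for $i\ne j$, and $b_i>0$. The \emph{support} of a fixed point is its set of active neurons, and $\FP(W,b)$ denotes the collection of all supports. A fixed point is \emph{hyperbolic} if no entry of $Wx+b$ vanishes there and the Jacobian has no eigenvalue on the imaginary axis. Throughout, $|\cdot|$ is the maximum norm.

\medskip
\noindent{\it Graphs and dynamic regimes}

The \emph{graph} of a competitive TLN has an edge $j\to i$, for $i\neq j$, when $b_jW_{ij}+b_i>0$. For uniform inputs this means $W_{ij}>-1$, so edges mark weak inhibition. A \emph{dynamic regime} of a graph $G$ is a collection of supports that equals $\FP(W,b)$ on a nonempty open set of competitive TLNs with graph $G$. A node is a \emph{source} if it has no incoming edge, a \emph{sink} if it has no outgoing edge, and a \emph{target} if it receives an edge from every other node.

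Curto, Langdon and Morrison \cite{geometry} set out to determine how the graph restricts $\FP(W,b)$. Using oriented matroids, they found all regimes and support bifurcations for $n=3$. An example with $n=4$ led them to expect that the graph alone would not be enough to organize the analysis in higher dimensions. In \cite{robust} they classified the \emph{robust motifs}, the graphs with a single regime. Apart from four small graphs, these all have both a source and a target. That classification gives every other graph at least two regimes, but does not describe what those regimes can be.

More is known for combinatorial TLNs (CTLNs), in which the off-diagonal weights take only two values. There the graph strongly constrains the fixed points \cite{fixed,diversity}, and Lienkaemper proved that an acyclic graph forces every trajectory to converge \cite{thesis}. Geneson has constructed particular competitive TLNs and CTLNs with stable fixed points that had been conjectured not to exist \cite{nonminimal,six}. Here the graph is arbitrary and is given in advance, and we ask what can be achieved by choosing the weights.

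\medskip
\noindent{\it Emulating one network by another}

We measure the flexibility of a graph by the networks that it can imitate. Let $(W',b')$ be a TLN on $k$ neurons, with excitation and self-coupling allowed, and put $l(y)=W'y+b'$. We call it \emph{regular} if the following hold for every $\sigma\subset[k]$. First, the principal submatrix $-I+W'_\sigma$ has no eigenvalue on the imaginary axis. Second, the point $y^\sigma$ defined by $y_i=l_i(y)$ for $i\in\sigma$ and $y_i=0$ for $i\notin\sigma$ satisfies $l_i(y^\sigma)\ne0$ for all $i$. All networks outside a proper algebraic subset are regular. For a regular network,
\begin{equation}\label{modelFP}
\sigma\in\FP(W',b')\iff \sigma=\{i: l_i(y^\sigma)>0\}.
\end{equation}

\begin{definition}
A TLN on $n$ neurons \emph{tracks} a vector field $f$ on $\R^m$, with radius $r$ and accuracy $\eta$, if there are a compact set $\Omega\subset\R^n_{\ge0}$, an affine map $\pi:\R^n\to\R^m$ and a speed $c>0$ such that:
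\begin{enumerate}[(i)]
\item $\pi$ maps the interior of $\Omega$ onto $\{|y|<r\}$;
\item a trajectory can leave $\Omega$ only at a point where $|\pi(x)|=r$;
\item $\big|c^{-1}\frac{d}{dt}\pi(x(t))-f(\pi(x(t)))\big|\le\eta$ whenever $x(t)\in\Omega$.
\end{enumerate}
\end{definition}

This definition concerns an open set of initial conditions and has no time horizon. It therefore transfers trapping regions of $f$ to the network (Example \ref{oscillation}).

\begin{definition}
A graph $G$ on $[n]$ \emph{emulates} a regular TLN $(W',b')$ on $k$ neurons if, for all $r,\eta>0$, there is a competitive TLN $(W,b)$ with graph $G$ that has the following properties.
\begin{enumerate}
\item[(E1)] There are disjoint sets $H,V\subset[n]$, with $V$ identified with $[k]$, such that for every $\sigma\subset V$,
\[
H\cup\sigma\in\FP(W,b)\iff\sigma\in\FP(W',b').
\]
Corresponding fixed points are hyperbolic and have the same number of unstable eigenvalues.
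\item[(E2)] The network tracks $y\mapsto-y+[W'y+b']_+$ with radius $r$ and accuracy $\eta$.
\end{enumerate}
The \emph{capacity} $\capa(G)$ is the largest $k\ge0$ such that $G$ emulates every regular TLN having between $1$ and $k$ neurons.
\end{definition}

\medskip
\noindent{\it The capacity of a graph}

Define the \emph{fan-out} of $G$ by
\[
\fan(G)=\max_{Z}\ \#\{i\notin Z:\ j\to i\text{ for some }j\in Z\},
\]
where $Z$ ranges over the sets of nodes, including the empty set, whose induced subgraph has no source. Our main result determines the capacity of every graph up to absolute constants.

\begin{theorem}\label{main}
Let $G$ be a directed graph on $n$ nodes, without loops.
\begin{enumerate}[(i)]
\item If $G$ has at least one edge and no target, then
\[
\Big\lfloor\frac{n-443}{40}\Big\rfloor\le\capa(G)\le n.
\]
\item If $G$ has a target, then
\[
\Big\lfloor\frac{\fan(G)-220}{20}\Big\rfloor\le\capa(G)\le\fan(G)+1.
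\]
\item If $G$ has no edges, then $\capa(G)\le1$.
\end{enumerate}
\end{theorem}

Part (i) applies to a long directed path, to a long cycle, and to a single edge among isolated nodes. Each of them emulates every regular network whose size is a small constant fraction of its own. This has the following consequences.

\begin{theorem}\label{consequences}
Let $G$ have $n$ nodes, at least one edge and no target, and suppose that $m=\lfloor(n-443)/80\rfloor\ge1$.
\begin{enumerate}[(i)]
\item $G$ has at least $2^{m^2(m-1)/2}$ dynamic regimes. All graphs on $n$ nodes together have at most $2^{n^3+O(n^2)}$.
\item Some competitive TLN with graph $G$ has at least $2^m$ stable fixed points.
\item Let $f$ be a continuous vector field on $\R^d$, and let $r,\eta>0$. If $n$ exceeds a bound depending only on $f,r,\eta$, then some competitive TLN with graph $G$ tracks $f$ with radius $r$ and accuracy $\eta$.
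\end{enumerate}
\end{theorem}

Smale showed that general competitive systems can contain arbitrary dynamics \cite{smale}. Realization theorems for recurrent networks with unconstrained weights are due to Funahashi and Nakamura \cite{funahashi} and, by means of slow manifolds, to Vakulenko \cite{vakulenko}. We also use a slow manifold. We obtain flexibility by perturbing a degenerate network, an idea applied to rank-one TLNs by Curto, Degeratu and Itskov \cite{flexible}. The difficulty here is that each of the $n(n-1)$ weights must lie on a prescribed side of its threshold, while the degenerate network must remain stable as neurons switch on and off.

The paper is arranged as follows. Section 2 expresses the graph as a sign pattern and proves the upper bounds in Theorem \ref{main}. Section 3 finds, inside the given graph, the neurons that the construction needs. Section 4 builds a degenerate network whose hyperplanes share a large flat. Section 5 perturbs it and completes the proof of Theorem \ref{main}. Section 6 proves Theorem \ref{consequences}.

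\section{The sign pattern of a threshold-linear network}

This section puts competitive networks in a convenient form and derives the two obstructions to emulation. Write $\one$ for the all-ones vector, $\one_Z$ for the indicator vector of a set $Z$, and $e_i$ for a standard basis vector. Set $W=I-\one\one^T+A$. Then \eqref{tln} reads
\begin{equation}\label{maxform}
\dot x_i=\max\{-x_i,\,h_i(x)\},\qquad h(x)=b+(-\one\one^T+A)x.
\end{equation}
The hyperplanes $x_i=0$ and $h_i=0$ form the arrangement studied in \cite{geometry}. A point $x\ge0$ is fixed exactly when $h(x)\le0$, with equality on the support of $x$.

For $b>0$, the network is competitive if and only if $A$ has zero diagonal and all entries less than $1$. Dividing each $x_i$ by $b_i$ gives a competitive network with input $\one$, the same graph and the same supports. In particular, emulation is unchanged if we insist on $b=\one$. For that input, $j\to i$ if and only if $A_{ij}>0$.

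\begin{definition}
The \emph{sign pattern} of $G$ is the matrix $\Gamma$ with $\Gamma_{ii}=0$, with $\Gamma_{ij}=+1$ if $j\to i$, and with $\Gamma_{ij}=-1$ otherwise.
\end{definition}

The first obstruction comes from \cite[Proposition 3.2]{robust}. We include its short proof.

\begin{lemma}\label{sourcetarget}
If the graph of a competitive TLN has a target $t$, then every fixed point support other than $\{t\}$ induces a subgraph with no source.
\end{lemma}

\begin{proof}
Take $b=\one$, and let $x$ be a fixed point with support $\tau\ne\{t\}$. Since $\tau$ is nonempty, it contains a node other than $t$, so $(Ax)_t>0$. If $i\in\tau$ were a source of the induced subgraph, then $(Ax)_i\le0$. This would give $h_t(x)>h_i(x)=0$, which is impossible at a fixed point.
\end{proof}

\begin{lemma}\label{upper}
If $G$ has a target, then $\capa(G)\le\fan(G)+1$. If $G$ has no edges, then $\capa(G)\le1$.
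\end{lemma}

\begin{proof}
Suppose $G$ has a target and $k=\capa(G)\ge2$. Consider the competitive network on $k$ neurons with $b'=\one$ and all off-diagonal weights equal to $-2$. For $\sigma\ne\emptyset$, the eigenvalues of $-I+W'_\sigma$ lie in $\{1,\,1-2|\sigma|\}$, and $l_i(y^\sigma)=\pm1/(2|\sigma|-1)$, with the positive sign exactly when $i\in\sigma$. The network is therefore regular, and every nonempty set is a support.

By (E1), some network with graph $G$ has $H\cup\{v\}$ as a support for every $v\in V$. Lemma \ref{sourcetarget} allows at most one singleton support, so $H\ne\emptyset$. The same lemma now shows that each $H\cup\{v\}$ induces a subgraph with no source. Take $Z=H\cup\{v_0\}$ for one $v_0\in V$. The other $k-1$ nodes of $V$ receive edges from $Z$, so $\fan(G)\ge k-1$.

For the second claim we use an observation about principal minors from \cite{flexible}. If $G$ has no edges and $b=\one$, then $W_{ij}\le-1$ for $i\ne j$, and all $2\times2$ principal minors of $-I+W$ are nonpositive. For a matrix of size at least two with all eigenvalues in the open left half-plane, the sum of these minors is positive. Hence every stable hyperbolic fixed point has singleton support. So $G$ does not emulate the two-neuron network $W'=0$, $b'=\one$.
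\end{proof}

\begin{example}
The complete directed graph has fan-out $n-2$, and hence linear capacity. An acyclic graph with a target has fan-out $0$. A directed cycle together with a sink that is a target has fan-out $1$. This last graph is a flexible motif in the sense of \cite{robust}, but its capacity is at most $2$ however long the cycle is.
\end{example}

\section{Frames of a directed graph}

This section contains the graph theory needed for the lower bounds. We look for a set $Z_0$ of neurons that can sustain the activity of a large set $L$. The neurons of $L$ can then be given very small firing rates, which frees their outgoing weights for other uses.

\begin{definition}
A \emph{frame} of $G$ consists of disjoint sets $Z_0,L\subset[n]$ and a sign $s\in\{+1,-1\}$ such that, with $U=Z_0\cup L$:
\begin{enumerate}
\item[(F1)] for each $i\in U$ there is a $j\in Z_0$ with $\Gamma_{ij}=s$;
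\item[(F2)] if $s=-1$, then $U=[n]$;
\item[(F3)] some node of $L$ has an out-neighbor in $U$;
\item[(F4)] the $U\times L$ submatrix of $\Gamma$ has at most $(|L|+1)^2$ distinct rows.
\end{enumerate}
Its \emph{size} is $|L|$.
\end{definition}

\begin{lemma}\label{frame1}
A graph with $n\ge7$ nodes, at least one edge and no target has a frame of size at least $(n-3)/2$.
\end{lemma}

\begin{proof}
If $|L|\ge(n-3)/2\ge2$, then $n\le2|L|+3\le(|L|+1)^2$, so (F4) is automatic. There are three cases.

Suppose first that $G$ has two sinks. Let $Z_0$ consist of two sinks, let $L$ be its complement, and let $s=-1$. Then (F1) and (F2) hold, and the tail of any edge gives (F3).

Suppose next that $G$ has at most one sink and that some node $j$ has out-degree at most $(n-1)/2$. Since there is no target, each node $i$ has a node $i^-$ with $\Gamma_{i,i^-}=-1$. Set
\[
Z_0=\{j,j^-\}\cup\{i^-: j\to i\},\qquad L=[n]\setminus Z_0,\qquad s=-1.
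\]
Then (F1) and (F2) hold and $|L|\ge(n-3)/2\ge2$. Some node of $L$ is not a sink, which gives (F3).

Finally, suppose that all out-degrees exceed $(n-1)/2$. Let $Z_0$ be the node set of a shortest directed cycle, and pick $j\in Z_0$. Exactly one out-neighbor of $j$ lies in $Z_0$. Let $L$ consist of the others, and let $s=+1$. Then (F1) holds and $|L|>(n-3)/2$. Fewer than $(n-1)/2$ nodes lie outside $U$, so every node has an out-neighbor in $U$.
\end{proof}

\begin{lemma}\label{frame2}
A graph with a target and with $\fan(G)\ge2$ has a frame of size $\fan(G)$.
\end{lemma}

\begin{proof}
Let $Z_0$ attain the maximum defining $\fan(G)$, let $L$ be the set of its out-neighbors outside $Z_0$, and let $s=+1$. Then (F1) and (F2) hold. The target lies in $U$, and any node of $L$ other than the target gives (F3).

We claim that each $j\in L$ has out-degree at most $|L|+1$. If $j$ lies on a directed cycle, a shortest cycle through $j$ contains exactly one out-neighbor of $j$. Otherwise, follow edges backwards from $j$ inside $Z_0$ until a node repeats. The nodes visited include no out-neighbor of $j$. In both cases we have a set that contains $j$, induces a subgraph with no source, and contains at most one out-neighbor of $j$. The claim follows from the maximality of $|L|$.

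Thus at most $|L|(|L|+1)$ rows of the $U\times L$ submatrix contain a $+1$, and $|L|$ rows contain a $0$. The remaining rows are all equal, which proves (F4).
\end{proof}

We now divide a frame into groups with different roles. Part (iii) of the next lemma will let us transmit signals of either sign through a group $R$ of relay neurons, whatever the edges leaving $R$ may be.

\begin{lemma}\label{roles}
Let $k\ge1$, and consider a frame of size at least $20k+220$. There are a partition
\[
U=\{u,p\}\sqcup Q\sqcup R\sqcup Z,\qquad u\ne p,\quad |Q|=2k+1,\quad Z\supset Z_0,
\]
nodes $a\in Z$ and $o\in Z\cup\{p\}$, and a matrix $K\in\R^{R\times Q}$ such that:
\begin{enumerate}[(i)]
\item $u\to o$;
\item $\Gamma_{ip}$ has the same value for all $i\in\{u,a\}\cup Q\cup R$;
\item for each $i\in U$, every row vector in $\R^Q$ equals $tK$ for some row vector $t\in\R^R$ with $\sgn t_j=\Gamma_{ij}$ for all $j\in R$.
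\end{enumerate}
\end{lemma}

\begin{proof}
If some $p\in L$ has no out-neighbor in $U$, let $L'=L\setminus\{p\}$ and let $u\in L'$ be the node given by (F3). Otherwise choose any $p\in L$, let $L'\subset L\setminus\{p\}$ be a largest set on which $\Gamma_{ip}$ is constant, and choose any $u\in L'$. In both cases $|L'|\ge(|L|-1)/2$, the sign $\Gamma_{ip}$ is constant on $L'$, and $u$ has an out-neighbor $o\in U$. Choose $a\in L'\setminus\{u\}$, split $L'\setminus\{u,a,o\}$ into $Q$ and $R$ with $|Q|=2k+1$, and let $Z$ consist of the nodes of $U$ outside $\{u,p\}\cup Q\cup R$. Then (i) and (ii) hold, and
\[
N:=|R|-2\ \ge\ \tfrac12(|L|-13)-2k\ \ge\ \tfrac25(|L|-13)\ \ge\ 8k.
\]

Choose the rows $K_j$ of $K$ as independent standard Gaussian vectors. By Wendel's theorem \cite{wendel}, $N+1$ such vectors in $\R^{2k+1}$ lie in a common closed half-space through the origin with probability
\[
2^{-N}\sum_{j=0}^{2k}\binom Nj\le e^{-N/8}.
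\]
The inequality is Hoeffding's bound, using $2k\le N/4$. For each distinct row of the $U\times R$ submatrix of $\Gamma$, apply this to $N+1$ of the vectors $\Gamma_{ij}K_j$ with $\Gamma_{ij}\ne0$. By (F4), the probability that one of these families lies in such a half-space is at most
\[
(|L|+1)^2e^{-(|L|-13)/20}<1,
\]
since $|L|\ge240$. Fix a $K$ for which none does. For each $i\in U$, the vectors $\Gamma_{ij}K_j$ with $j\in R\setminus\{i\}$ then generate $\R^Q$ as a cone. Given $w\in\R^Q$, express $w-\sum_j\Gamma_{ij}K_j$ as a nonnegative combination of them. This expresses $w$ as a strictly positive combination, which is (iii).
\end{proof}

Fix these data for the next two sections, and write
\[
Q=V\sqcup Y\sqcup\{q\},\qquad |V|=|Y|=k,\qquad H=U\setminus V.
\]
We identify both $V$ and $Y$ with $[k]$. Only the neurons in $V$ will cross threshold. The neurons in $Y$ will store the emulated state, and $u,p,q$ will provide stabilizing feedback on three successive time scales.

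\section{A degenerate arrangement}

In this section we construct a matrix $A^0$ whose nonzero entries agree in sign with $\Gamma$ and whose hyperplanes $h_i=0$ meet in a flat of large dimension. We show that the directions transverse to this flat are damped, however the neurons of $V$ switch. State vectors in this section are indexed by $U$.

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A pair $(w,P)$, consisting of a row vector and an $m\times m$ matrix, is \emph{observable} if $w,wP,\dots,wP^{m-1}$ are linearly independent. The pole assignment theorem \cite{wonham} implies that $P+xw$ is then Hurwitz for some column vector $x$. We use it in the following form.

\begin{lemma}\label{poles}
If $(w,P)$ is observable, then $\left(\begin{smallmatrix}P&\alpha\\ w&\gamma\end{smallmatrix}\right)$ is Hurwitz for some column vector $\alpha$ and scalar $\gamma$.
\end{lemma}

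\begin{proof}
Multiplying the row $(0,1)$ repeatedly by $\left(\begin{smallmatrix}P&0\\ w&0\end{smallmatrix}\right)$ gives $(w,0),(wP,0),\dots$. This row and this matrix therefore form an observable pair, and pole assignment supplies the last column.
\end{proof}

The matrix $A^0$ has three ingredients. The first is the vector
\[
\rho=\begin{cases}e_p&\text{if }u\to p,\\ 2e_o-e_p&\text{otherwise.}\end{cases}
\]
Its nonzero entries have the signs of column $u$ of $\Gamma$. It vanishes on $\{u\}\cup Q\cup R$, and it satisfies $\one^T\rho=1$ and $\rho_p=\pm1$. This is where the existence of an edge is used.

The second is a matrix $T\in\R^{U\times R}$ whose rows outside $R\cup\{a\}$ are zero, and which satisfies
\[
\sgn T_{ij}=\Gamma_{ij}\ \ (j\in R),\qquad \sgn(-TK)_{ij}=\Gamma_{ij}\ \ (j\in Q)
\]
for all $i\in R\cup\{a\}$. By Lemma \ref{roles}(iii), these matrices form a nonempty open subset of the space of matrices supported on those rows and having $T_{ii}=0$. Let $T_R$ be the $R\times R$ block. Observability of $(\one^TT,T_R)$ is the nonvanishing of a polynomial on this space. The polynomial is not identically zero: take $T_R$ to be the shift matrix with ones just above the diagonal, and choose row $a$ so that $\one^TT=(1,0,\dots,0)$. We may therefore choose $T$ so that the pair is observable. By Lemma \ref{poles}, there are $\alpha\in\R^R$ and $\gamma\in\R$ for which
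\[
M=\begin{pmatrix}T_R&\alpha\\ -\rho_p\one^TT&\gamma\end{pmatrix}
\]
is Hurwitz.

The third is the vector $\varphi\in\R^U$ given by
\[
\varphi_i=\begin{cases}
\beta& i\in Q\cup\{u\},\\
\beta+\alpha_i& i\in R,\\
(|Z|+1-\rho_p)\beta-\one^T\alpha-\rho_p\gamma& i=a,\\
0&\text{otherwise.}
\end{cases}
\]
We take $\beta$ of sign $\Gamma_{up}$ and of large absolute value. By Lemma \ref{roles}(ii), the nonzero entries of $\varphi$ then have the signs of column $p$ of $\Gamma$.

For $\varepsilon>0$, define $A^0$ and $J^0$ by
\begin{equation}\label{A0}
A^0X=\tfrac13\rho X_u+\varepsilon\big(T(X_R-KX_Q)+\varphi X_p\big),\qquad J^0=-\one\one^T+A^0.
\end{equation}
Every nonzero entry of $A^0$ has the sign prescribed by $\Gamma$. The diagonal and the columns indexed by $Z$ vanish. For small $\varepsilon$, all entries are at most $2/3$.

\begin{definition}
Let $D=(T\mid\varphi-\beta\one)$. The \emph{fast coordinates} of $X\in\R^U$ are $F(X)=(g,\mu,\xi)$, where
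\[
\xi=\begin{pmatrix}X_R-KX_Q\\ X_p\end{pmatrix},\qquad
g=-\one^TX+\varepsilon\beta X_p,\qquad
\mu=\tfrac13X_u+\varepsilon\one^TD\xi.
\]
For $\Theta\in[0,1]^U$ we set
\[
P_\Theta(g,\mu,\xi)=g\Theta+\mu\rho+\varepsilon(I-\rho\one^T)D\xi,\qquad N_\Theta=F\circ P_\Theta.
\]
\end{definition}

Substituting in \eqref{A0}, and using that $\rho$ and the rows of $D$ vanish on $Q\cup\{u\}$, we find
\begin{equation}\label{factor}
J^0=P_{\one}\circ F,\qquad P_\Theta(g,\mu,\xi)_i=g\Theta_i\quad\text{for }i\in Q\cup\{u\}.
\end{equation}
The vector $\Theta$ will account for the threshold nonlinearity.

\begin{lemma}\label{fast}
For all sufficiently small $\varepsilon>0$, there are an inner product on the fast coordinates and a constant $c_0>0$ such that
\[
\langle w,N_\Theta w\rangle\le-c_0\|w\|^2
\]
for every $w$ and every $\Theta\in[0,1]^U$ with $\Theta_u=1$.
\end{lemma}

\begin{proof}
We first check that applying the linear map $X\mapsto\xi(X)$ to the columns of $(I-\rho\one^T)D$ gives $M$. The rows indexed by $R$ are $(T_R\mid\alpha)$. The last row is $D_p-\rho_p\one^TD$. Its first block is $-\rho_p\one^TT$, and its last entry is
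\[
-\beta-\rho_p\big(\one^T\alpha+\varphi_a-(|Z|+1)\beta\big)=\gamma.
\]
Put $\nu=\one^T\Theta\in[1,n]$. The linear system with matrix $N_\Theta$ is thus
\begin{align*}
\dot\xi&=\varepsilon M\xi+g\,\xi(\Theta)+\mu\,\xi(\rho),\\
\dot g&=-\nu g-\mu+\varepsilon\beta\dot\xi_p,\\
\dot\mu&=\tfrac13g+\varepsilon\one^TD\dot\xi.
\end{align*}
Let $\zeta=(g,\mu)$ and $\mathcal V_0=g^2+3\mu^2+g\mu/n$, a positive definite form. At $\varepsilon=0$ its derivative is
\[
-\Big(2\nu-\frac1{3n}\Big)g^2-\frac\nu n\,g\mu-\frac1n\,\mu^2.
\]
This is negative definite, because $\nu^2/n\le\nu<8\nu-4/(3n)$. By compactness it is at most $-c_1|\zeta|^2$, with $c_1>0$ independent of $\nu$.

Since $M$ is Hurwitz, there is a positive definite form $\mathcal V_1(\xi)$ whose derivative along $\dot\xi=M\xi$ is at most $-|\xi|^2$. Along the full system we have $|\dot\xi|=O(|\zeta|+\varepsilon|\xi|)$, and hence
\[
\frac d{dt}\big(\mathcal V_0+\varepsilon^2\mathcal V_1\big)\le-(c_1-C\varepsilon)|\zeta|^2+C\varepsilon^2|\zeta||\xi|-\varepsilon^3|\xi|^2,
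\]
with $C$ independent of $\varepsilon$ and $\Theta$. For small $\varepsilon$ we have $C^2\varepsilon^4<4(c_1-C\varepsilon)\varepsilon^3$, so the right side is negative definite. Take $\|\cdot\|^2=\mathcal V_0+\varepsilon^2\mathcal V_1$.
\end{proof}

We fix such an $\varepsilon$. All choices so far depend only on $G$ and $k$.

\section{Unfolding the arrangement}

We now perturb $A^0$ so that its sign pattern becomes exactly $\Gamma$ and the motion along the flat becomes that of a given network. Fix a regular TLN $(W',b')$ on $k$ neurons and numbers $r,\eta>0$.

The map $F$ is onto, as one sees by varying $X_R$, $X_p$, $X_u$ and $X_a$. Its kernel is
\[
E=\{X: X_u=X_p=0,\ X_R=KX_Q,\ \one^TX=0\},
\]
of dimension $|Q|+|Z|-1$. By \eqref{factor}, $\operatorname{im}J^0=\operatorname{im}P_{\one}$. Since $N_{\one}=F\circ P_{\one}$ is invertible, we have $\R^U=E\oplus\operatorname{im}J^0$.

Again by \eqref{factor}, the functionals $X_j-X_u$ with $j\in Q$ vanish on $\operatorname{im}J^0$. Extend them to a basis of all functionals vanishing there, by adding $z=(z_1,\dots,z_{|Z|-1})$. After subtracting multiples of the $X_j-X_u$, we may assume that $z$ does not depend on $X_Q$.

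\begin{definition}
The \emph{slow coordinates} of $X$ are $S(X)=(v,y,\chi)$, where
\[
v=X_V-X_u\one,\qquad y=X_Y-X_u\one,\qquad \chi=(X_q-X_u,\ z).
\]
We write $\iota$ for the inverse of $S|_E$.
\end{definition}

Thus $(F,S)$ is a linear coordinate system on $\R^U$, and $SJ^0=0$. Also $S\one=0$, because $\one=P_{\one}(1,0,0)$.

\begin{lemma}\label{slow}
For every $\kappa>0$ there is a $U\times U$ matrix $A^1$ with $\sgn A^1_{ij}=\Gamma_{ij}$ for all $i,j\in U$, such that $A^1\one_Z=\lambda\one$ with $\sgn\lambda=s$, and such that in the coordinates $(v,y,\chi)$,
\begin{equation}\label{B}
B:=SA^1\iota=\begin{pmatrix}-I&W'&*\\ \kappa I&-\kappa I&*\\ 0&0&B_0\end{pmatrix}
\end{equation}
with $B_0$ Hurwitz.
\end{lemma}

\begin{proof}
The map $\iota$ identifies the $z$-directions with $E_Z=\{X\in\R^Z:\one^TX=0\}$. So the $z$-columns of $B$ depend only on the $Z$-columns of $A^1$, which we choose first.

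Let $\mathcal A$ be the vector space of $U\times Z$ matrices whose $(j,j)$ entries vanish and whose row sums are all equal. The matrices in $\mathcal A$ with sign pattern $\Gamma$ and row sum of sign $s$ form an open subset. It is nonempty by (F1): in each row, select one entry of sign $s$, make the others small, and adjust the selected entry so that the sum is $s$.

Every linear map from $E_Z$ to the slow coordinates has the form $SA|_{E_Z}$ with $A\in\mathcal A$. To see this, lift the map through $S$ and extend the lift to $\R^Z$ by sending $\one_Z$ to zero. Then subtract from each column the multiple of $\one$ that cancels its diagonal entry. This keeps the row sums equal, and it does not change $SA$ because $S\one=0$.

A surjective linear map is open, so the allowed $z$-columns of $B$ fill a nonempty open set. Choose them so that $(B_{qz},B_{zz})$ is observable, where the subscript $q$ refers to the coordinate $X_q-X_u$.

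The columns of $B$ indexed by $Q$ form the matrix
\[
S\big(A^1_{U,R}K+A^1_{U,Q}+A^1_{U,Z}K'\big),
\]
where $K'$ is determined by $\iota$. Choose the columns of $A^1$ indexed by $Q\cup\{u,p\}$ arbitrarily with the correct signs. By Lemma \ref{roles}(iii), the product $A^1_{U,R}K$ can be any $U\times Q$ matrix while $A^1_{U,R}$ has the correct signs. Hence the $Q$-columns of $B$ can be prescribed freely. Choose the $v$- and $y$-columns as in \eqref{B}, and choose column $q$ by Lemma \ref{poles} so that $B_0$ is Hurwitz.
\end{proof}

We will twice use a standard fact about two time scales \cite[Chapter 2]{kokotovic}. If $M_{11}$ is invertible, then as $\delta\to0$ the eigenvalues of
\begin{equation}\label{twoscale}
\begin{pmatrix}M_{11}+O(\delta)&M_{12}+O(\delta)\\ \delta M_{21}+O(\delta^2)&\delta M_{22}+O(\delta^2)\end{pmatrix}
\end{equation}
split into two groups. One converges to the spectrum of $M_{11}$. The other, after division by $\delta$, converges to the spectrum of $M_{22}-M_{21}M_{11}^{-1}M_{12}$.

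For $\sigma\subset[k]$, apply this with small parameter $\kappa$ to
\[
\widetilde B_\sigma=\begin{pmatrix}-I&W'_{\sigma,[k]}\\ \kappa I_{[k],\sigma}&-\kappa I\end{pmatrix}.
\]
The reduced matrix is $-I+I_{[k],\sigma}W'_{\sigma,[k]}$, whose eigenvalues are those of $-I+W'_\sigma$ together with copies of $-1$. Fix $\kappa$ so small that every $\widetilde B_\sigma$ has no eigenvalue on the imaginary axis and has as many unstable eigenvalues as $-I+W'_\sigma$. We also require
\begin{equation}\label{kappa}
\kappa\,|W'(v-y)|\le\eta/4\qquad\text{whenever }|y|\le r\text{ and }|v-[l(y)]_+|\le\eta/2.
\end{equation}
Then fix $A^1$ from Lemma \ref{slow}, and a vector $b^1\in\R^U$ with $Sb^1=(b',0,0)$.

\medskip
\noindent{\it The network}

Two small positive parameters remain: first $\delta$, and then $\omega$, chosen small in terms of $\delta$. The constants in $O(\cdot)$ below depend on neither.

Let $\hat x=\one_Z+\delta^2\one_{H\setminus Z}$. The $Z$-columns of $A^0$ vanish, so $(A^0+\delta A^1)\hat x=\delta\lambda\one+O(\delta^2)$. In each row, absorb the error into one off-diagonal entry in a column of $Z$. This gives a matrix
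\[
A_U=A^0+\delta A^1+O(\delta^2)\qquad\text{with}\qquad A_U\hat x=\delta\lambda\one.
\]
Extend it to an $n\times n$ matrix $A$ by setting the remaining entries equal to $\delta^2\Gamma_{ij}$, and extend $\hat x$ and $b^1$ by zero. For small $\delta$, the matrix $A$ has sign pattern $\Gamma$ and entries less than $3/4$. Define
\begin{equation}\label{network}
W=I-\one\one^T+A,\qquad b=\one+\omega\delta b^1,\qquad x^*=\frac{\hat x}{\one^T\hat x-\delta\lambda}.
\end{equation}
Since $b_jW_{ij}+b_i=A_{ij}+O(\omega)$ for $i\ne j$, this network is competitive with graph $G$ when $\omega$ is small.

The point $x^*$ is nonnegative with support $H$, and
\[
\one+(-\one\one^T+A)x^*=\frac{A\hat x-\delta\lambda\one}{\one^T\hat x-\delta\lambda}.
\]
This vector vanishes on $U$. It is negative outside $U$, because there $(A\hat x)_i=O(\delta^2)$, and $U\ne[n]$ forces $\lambda>0$ by (F2).

Substitute $x=x^*+\omega X$, and let $\hat h(X)=\omega^{-1}h(x)_U$. We will only use points with $X$ in a bounded set independent of $\delta$ and $\omega$, and with $0\le X_i\le\delta^2$ for $i\notin U$. For small $\omega$, all such points satisfy
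\begin{equation}\label{onoff}
x_i>0\quad(i\in H),\qquad h_i(x)<0\quad(i\notin U),
\end{equation}
and the dynamics \eqref{maxform} become
\begin{equation}\label{rescaled}
\dot X_i=\begin{cases}\hat h_i& i\in H,\\ \max\{-X_i,\hat h_i\}& i\in V,\\ -X_i& i\notin U,\end{cases}
\qquad
\hat h=J^0X_U+\delta(A^1X_U+b^1)+O(\delta^2).
\end{equation}
For $X$ supported on $U$, the error term is an affine function with coefficients $O(\delta^2)$. From now on $F$ and $S$ are evaluated at $X_U$. If $F=O(\delta)$, then $X_U=\iota(v,y,\chi)+O(\delta)$, and so
\begin{equation}\label{slowfield}
S\hat h=\delta\big(B(v,y,\chi)+(b',0,0)\big)+O(\delta^2),\qquad X_u=O(\delta),\qquad \hat h_u=O(\delta).
\end{equation}

\begin{lemma}\label{E1}
For small $\delta$ and then small $\omega$, the network \eqref{network} satisfies \emph{(E1)}.
\end{lemma}

\begin{proof}
Fix $\sigma\subset V$, and put $\tau=H\cup\sigma$ and $\Theta=\one_\tau$. A fixed point with support $\tau$ must solve the linear system $\hat h_\tau(X)=0$ with $X\in\R^\tau$.

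The functions $(F,v_\sigma,y,\chi)$ are coordinates on $\R^\tau$. Indeed, their number is $|\tau|$, and if they vanish at $X\in\R^\tau$, then $X_u=0$, so $v=0$ and $X=0$. By \eqref{factor}, setting the $(V\setminus\sigma)$-entries of $J^0X$ to zero gives $P_\Theta F(X)$. The functionals $v_\sigma,y,\chi$ do not depend on those entries. In these coordinates, the affine map $\hat h_\tau:\R^\tau\to\R^\tau$ therefore has linear part and constant term
\begin{equation}\label{block}
\begin{pmatrix}N_\Theta+O(\delta)&O(\delta)\\ \delta B'+O(\delta^2)&\delta B_\sigma+O(\delta^2)\end{pmatrix},
\qquad
\begin{pmatrix}O(\delta)\\ \delta(b'_\sigma,0,0)+O(\delta^2)\end{pmatrix}.
\end{equation}
Here $B'$ is a fixed matrix, and $B_\sigma$ is obtained from $B$ by deleting the rows and columns of $v_{V\setminus\sigma}$.

The matrix $B_\sigma$ is block triangular with diagonal blocks $\widetilde B_\sigma$ and $B_0$, and $N_\Theta$ is Hurwitz by Lemma \ref{fast}. By \eqref{twoscale}, the matrix in \eqref{block}, which represents $-I+W_\tau$, has no eigenvalue on the imaginary axis and has as many unstable eigenvalues as $-I+W'_\sigma$.

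Divide the second block row of the system by $\delta$. The matrix then converges, at rate $O(\delta)$, to an invertible block triangular matrix. Solving the limiting system with \eqref{B}, we see that the unique solution satisfies
\[
F=O(\delta),\qquad\chi=O(\delta),\qquad y=y^\sigma+O(\delta),\qquad v_\sigma=l_\sigma(y^\sigma)+O(\delta).
\]
For $i\in\sigma$, this gives
\[
X_i=v_i+X_u=l_i(y^\sigma)+O(\delta).
\]
For $i\in V\setminus\sigma$, we have $v_i=-X_u=O(\delta)$. Since $\hat h_u=0$, equation \eqref{slowfield} gives
\[
\hat h_i=\hat h_i-\hat h_u=\delta\big(l_i(y^\sigma)+O(\delta)\big).
\]
The conditions on all other neurons hold strictly, by \eqref{onoff}. No $l_i(y^\sigma)$ vanishes, so the solution is a fixed point with support $\tau$ exactly when the condition in \eqref{modelFP} holds. In that case all the inequalities are strict. The Jacobian has the eigenvalues of $-I+W_\tau$ together with copies of $-1$, which completes the proof.
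\end{proof}

\begin{lemma}\label{E2}
For small $\delta$ and then small $\omega$, the network \eqref{network} satisfies \emph{(E2)}.
\end{lemma}

\begin{proof}
Give the $\chi$-coordinates an inner product for which $\langle\chi,B_0\chi\rangle$ is negative definite, and give the fast coordinates the inner product of Lemma \ref{fast}. For constants $C_1,C_2$ chosen below, let $\Omega$ be the set of points $x^*+\omega X$ satisfying
\begin{gather*}
X_V\ge0,\qquad 0\le X_i\le\delta^2\ \ (i\notin U),\qquad |y|\le r,\\
\|F\|\le C_1\delta,\qquad\|\chi\|\le C_2\delta,\qquad|v-[l(y)]_+|\le\eta/2.
\end{gather*}
Once $C_1\delta,C_2\delta\le1$, these $X$ lie in a bounded set independent of $C_1,C_2,\delta,\omega$. The set $\Omega$ is compact, and it lies in $\R^n_{\ge0}$ by \eqref{onoff}.

Let $\pi(x)=y$. For $|y|<r$, the point with $F=0$, $\chi=0$, $v=[l(y)]_++\frac\eta4\one$ and $X_i=\delta^2/2$ outside $U$ has $X_V=v>0$, so it is interior to $\Omega$. Since $\pi$ is an open map, it sends the interior of $\Omega$ onto $\{|y|<r\}$.

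The conditions on $X_V$ and on the neurons outside $U$ are preserved by \eqref{rescaled}. We show that each of the last three conditions, if it holds with equality at a point of $\Omega$, becomes strict immediately afterwards.

\emph{The condition on $F$.} For $i\in V$ we have $\hat h_i=g+O(\delta)$. Since $X_i\ge0$, the number $\max\{-X_i,g\}$ lies between $0$ and $g$, so it equals $\Theta_ig$ for some $\Theta_i\in[0,1]$. Put $\Theta_i=1$ for $i\in H$. By \eqref{factor} and \eqref{rescaled},
\[
\dot X_U=P_\Theta F+O(\delta),\qquad\text{and hence}\qquad\dot F=N_\Theta F+O(\delta),
\]
with constants independent of $C_1$ and $C_2$. For large $C_1$, Lemma \ref{fast} shows that $\|F\|$ has negative derivative when $\|F\|=C_1\delta$.

\emph{The condition on $\chi$.} Let a prime denote $\delta^{-1}d/dt$. The functionals $y$ and $\chi$ do not depend on $X_V$, so their time derivatives are the corresponding entries of $S\hat h$. By \eqref{slowfield},
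\[
\chi'=B_0\chi+O(\delta),
\]
with a constant depending on $C_1$ but not on $C_2$. For large $C_2$, the norm $\|\chi\|$ has negative derivative when $\|\chi\|=C_2\delta$.

\emph{The condition on $v$.} With $C_1,C_2$ fixed, we have $\chi=O(\delta)$ on $\Omega$. Moreover,
\[
\dot v_i=\max\{-X_i,\hat h_i\}-\hat h_u=\max\{-v_i-X_u-\hat h_u,\ \hat h_i-\hat h_u\}.
\]
Equations \eqref{B} and \eqref{slowfield} therefore give
\begin{equation}\label{vy}
y'=\kappa(v-y)+O(\delta),\qquad
v_i'=\max\Big\{\frac{-v_i+O(\delta)}\delta,\ -v_i+l_i(y)+O(\delta)\Big\}.
\end{equation}
By \eqref{kappa}, the right derivative of $[l_i(y)]_+$ on this time scale has absolute value at most $\eta/4+O(\delta)$. If $v_i=[l_i(y)]_++\eta/2$, both terms in the maximum are at most $-\eta/2+O(\delta)$. If $v_i=[l_i(y)]_+-\eta/2$, one of the terms is at least $\eta/2-O(\delta)$: the second if $l_i(y)\ge0$, and the first otherwise. In both cases $|v_i-[l_i(y)]_+|$ has negative right derivative.

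A trajectory can thus leave $\Omega$ only where $|y|=r$. Finally, \eqref{vy} shows that on $\Omega$,
\[
\Big|\frac{\dot y}{\kappa\delta}+y-[l(y)]_+\Big|\le\frac\eta2+O(\delta)\le\eta.
\]
This is (E2) with speed $c=\kappa\delta$.
\end{proof}

\begin{theorem}\label{frametheorem}
Let $k\ge1$. If $G$ has a frame of size at least $20k+220$, then $G$ emulates every regular TLN on $k$ neurons. The sets $H,V$ can be chosen to depend only on $G$ and $k$. For each regular TLN and each $r,\eta>0$, conditions \emph{(E1)} and \emph{(E2)} hold on a nonempty open set of competitive TLNs with graph $G$.
\end{theorem}

\begin{proof}
The sets $H,V$ were fixed in Section 3, and Lemmas \ref{E1} and \ref{E2} give the emulation. Now perturb the off-diagonal weights and the inputs in \eqref{network} by less than $\omega\delta^2$. For small $\omega$ this preserves competitiveness, the graph, and \eqref{onoff}. It changes the coefficients of $\hat h$ by $O(\delta^2)$. So \eqref{rescaled} remains valid, and both proofs apply to the perturbed network.
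\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k\ge1$. In case (i), if $n\ge40k+443$, then Lemma \ref{frame1} gives a frame of size at least $20k+220$. In case (ii), if $\fan(G)\ge20k+220$, then Lemma \ref{frame2} does the same. Theorem \ref{frametheorem} now gives both lower bounds. The bound $\capa(G)\le n$ holds because $V\subset[n]$, and the other upper bounds are Lemma \ref{upper}.
\end{proof}

\begin{remark}
The emulation is slow, has small amplitude, and requires finely tuned weights. It also occupies only part of the state space. The last restriction is unavoidable in general, since every sink of $G$ supports a stable fixed point of any network with sign pattern $\Gamma$. The upper bounds in Theorem \ref{main} use only (E1), so they do not assert that a graph of small capacity forces trajectories to converge.
\end{remark}

\section{Dynamic regimes of graphs without a target}

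In this section we apply the emulation theorem to three families of networks. Let $G$ and $m$ be as in Theorem \ref{consequences}. By Lemma \ref{frame1}, Theorem \ref{frametheorem} applies to $G$ with $k=2m$.

\begin{proof}[Proof of Theorem \ref{consequences}]
(i) Let $f_1,\dots,f_m$ be affine functions on $\R^m$ with no zero on $\{0,1\}^m$. Consider the TLN
\[
\dot y_i=-y_i+[2y_i-1]_+,\qquad \dot y_{m+i}=-y_{m+i}+[f_i(y_1,\dots,y_m)]_+,\qquad i\in[m].
\]
Each matrix $-I+W'_\sigma$ is triangular with diagonal entries $\pm1$, and the first $m$ coordinates of $y^\sigma$ form the indicator vector of $\sigma\cap[m]$. So the network is regular, and its supports are
\[
\tau\cup\{m+i: f_i(\one_\tau)>0\},\qquad\tau\subset[m].
\]
This collection determines the signs of $f_1,\dots,f_m$ on $\{0,1\}^m$. There are at least $2^{m(m-1)/2}$ Boolean threshold functions of $m$ variables \cite{muroga}, so we obtain at least $2^{m^2(m-1)/2}$ different collections. By Theorem \ref{frametheorem}, each is realized as in (E1) on an open set of networks with graph $G$, always with the same $H$ and $V$.

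By \cite[Theorem 3.1]{geometry}, $\FP(W,b)$ is determined by the signs of the determinants $s^\sigma_i$, for $\sigma\subset[n]$ and $i\in[n]\cup\{\infty\}$, whenever these are nonzero. They are $(n+1)2^n$ polynomials of degree at most $n+1$ in the $n^2$ parameters. None vanishes identically, since each equals $\pm1$ at $W=0$, $b=\one$. Each of our open sets therefore contains an open subset on which $\FP(W,b)$ is constant. The resulting regimes are distinct, which proves the lower bound.

Warren's theorem \cite{warren} states that $N$ polynomials of degree at most $\Delta$ in $\nu\le N$ real variables have at most $(4e\Delta N/\nu)^\nu$ sign vectors without zeros. The total number of regimes is thus at most
\[
\big(4e(n+1)^22^n/n^2\big)^{n^2}=2^{n^3+O(n^2)}.
\]

(ii) Take $m$ uncoupled copies of the two-neuron network with $W'_{12}=W'_{21}=-2$, zero diagonal, and $b'=\one$. This network is regular and has $2^m$ stable fixed points. Apply (E1).

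(iii) We first approximate $f$ by a TLN, following the idea of \cite{funahashi}. Linear combinations of rectified affine functions approximate any continuous function uniformly on compact sets \cite{leshno}. Hence there are an integer $k$, matrices $\Phi\in\R^{d\times k}$ and $\Psi\in\R^{k\times d}$, and a vector $b'\in\R^k$ with
\[
\big|\Phi[\Psi w+b']_+-w-f(w)\big|\le\eta/2\qquad\text{for }|w|\le r.
\]
By appending units that are never active, we may assume that $\Phi$ is onto. Choose
\[
r_1>1+\max_{|w|\le r}|\Psi w+b'|
\]
so large that the image of $\{|y|<r_1\}$ under $\Phi$ contains $\{|w|\le r\}$. Choose $0<\eta_1<1$ so that $|y|\le\eta_1$ implies $|\Phi y|\le\eta/2$.

Suppose $n\ge40k+443$. Regular networks are dense, so by emulating one close to $(\Psi\Phi,b')$ we obtain a network with graph $G$ that tracks $y\mapsto-y+[\Psi\Phi y+b']_+$ with radius $r_1+1$ and accuracy $\eta_1$. Let $\Omega,\pi,c$ be the associated data, and put
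\[
\Omega_1=\{x\in\Omega:|\pi(x)|\le r_1,\ |\Phi\pi(x)|\le r\}.
\]
If $x\in\Omega_1$ and a coordinate of $y=\pi(x)$ equals $\pm r_1$, then its derivative points strictly inwards, by the choice of $r_1$. So a trajectory can leave $\Omega_1$ only where $w=\Phi\pi(x)$ has $|w|=r$. The map $\Phi\pi$ sends the interior of $\Omega_1$ onto $\{|w|<r\}$. On $\Omega_1$, the vector $c^{-1}\dot w$ is within $\eta/2$ of $-w+\Phi[\Psi w+b']_+$, and hence within $\eta$ of $f(w)$.
\end{proof}

\begin{example}\label{oscillation}
Let $\mathcal N\subset\{|w|<r\}$ be a compact region with smooth boundary, across which $f$ points strictly inwards. If a network tracks $f$ with small enough $\eta$, then $\Omega\cap\pi^{-1}(\mathcal N)$ is forward invariant and has nonempty interior. On this set the readout follows $f$, with error at most $\eta$ in the velocity, for all time.

For instance, take
\[
f(w)=(1-w_1^2-w_2^2)\,w+(-w_2,w_1),
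\]
and let $\mathcal N$ be the annulus between the circles of radii $1/2$ and $2$. The readout then winds around the origin forever. Thus every sufficiently large graph with an edge and no target has a competitive TLN that oscillates from an open set of initial conditions. This includes the directed path, on which every CTLN trajectory converges \cite{thesis}.
\end{example}

\begin{example}
The transitive tournament, with $i\to j$ for all $i<j$, is acyclic and has a target. It is therefore a robust motif, with exactly one dynamic regime \cite{robust}. Deleting the edge $1\to n$ leaves a graph with no target. By Theorems \ref{main} and \ref{consequences}, this one deletion raises the capacity from at most $1$ to order $n$, and the number of dynamic regimes from $1$ to $2^{\Theta(n^3)}$.
\end{example}

\end{document}
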